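# Minimax rates for the innovation copula of M5 processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of the innovation copula of an M5 process from $n$ observations. The signatures are known, and the copula is only assumed to be positive lower orthant dependent and in a max-domain of attraction. For every array of signatures the minimax risk is at least of order $n^{-1/\kappa}$, where $\kappa$ is explicit and no smaller than the reciprocal of any marginal extremal index. For finite arrays with one pattern or with generic coefficient ratios, and under conditions on the largest coefficients, the exact rate is $n^{-1/\max\{2,\kappa\}}$. For finite arrays with proportional patterns, the zeros of a Dirichlet polynomial give a second lower bound. They can make the rate logarithmic or rule out uniformly consistent estimation.

## 1 Introduction

The M5 processes of Ferreira (2011) extend the M4 processes of Smith and Weissman (1996) by giving the innovations a general copula. That paper passes from this copula to the law of the process, its extreme value limits and its extremal index, and leaves estimation for future research. We ask how far the first step can be reversed. It turns out that the copula often cannot be estimated at the rate $n^{-1/2}$, even with known signatures, and that the extremal indices bound the exponent of the attainable rate.

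Let $d\ge2$, and let $\mathbf Z_{l,m}$, $l\ge1$, $m\in\mathbb Z$, be independent $d$-dimensional vectors with standard Fréchet margins and copula $C$. The M5 process is
$$Y_{t,j}=\max_{l\ge1}\max_{k\in\mathbb Z}\alpha_{l,k,j}Z_{l,t-k,j},\qquad j=1,\dots,d,\tag{1}$$
where the signatures satisfy $\alpha_{l,k,j}\ge0$ and $\sum_{l,k}\alpha_{l,k,j}=1$. The coefficients with a given $l$ form a *pattern*. The array is *finite* if finitely many coefficients are positive, and we then place all its lags in $\{0,\dots,w\}$. Component $j$ has extremal index $\theta_j=\sum_l\max_k\alpha_{l,k,j}$.

Let $\Pi$ be the product copula. Let $\mathcal P$ be the class considered by Ferreira (2011): the copulas that satisfy $C\ge\Pi$ and lie in the domain of attraction of a max-stable copula. We study
$$R_n=\inf_{\tilde C}\ \sup_{C\in\mathcal P}\ \sup_{u\in[0,1]^d}E\,|\tilde C(u)-C(u)|,$$
where $\tilde C$ ranges over the estimators based on $\mathbf Y_1,\dots,\mathbf Y_n$. They may use the array, which only strengthens our lower bounds.

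Vectors are multiplied componentwise, and $|x|=\sum_jx_j$, $\|x\|=\max_jx_j$ for $x\ge0$. Put $V(x)=-\log C(e^{-x})$ and $X_{t,j}=1/Y_{t,j}$. For $C\in\mathcal P$ the function $V$ is continuous and nondecreasing, and
$$\|x\|\le V(x)\le|x|.\tag{2}$$
Independence of the innovations gives, for finitely supported $y\ge0$,
$$-\log P(X_{t,j}\ge y_{t,j}\text{ for all }t,j)=\sum_{l,m}V\Big(\big(\max_t\alpha_{l,t-m,j}\,y_{t,j}\big)_{j\le d}\Big).\tag{3}$$

Earlier inference for moving maxima concerns coefficients and prediction (Davis and Resnick, 1989; Hall *et al.*, 2002; Zhang and Smith, 2010) or limiting dependence (Ferreira and Ferreira, 2013; Bücher and Segers, 2014). We know of no minimax result for $C$. In location-scale time series models, residuals give root-$n$ inference on the innovation copula under regularity conditions (Chen and Fan, 2006; Neumeyer *et al.*, 2019). In (1), by contrast, small innovations are hidden by their neighbours. The closest analogue is the product-limit estimator, whose uniform rate deteriorates under heavy censoring (Chen and Lo, 1997).

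In Section 2 we prove $R_n\ge cn^{-1/\kappa}\ge cn^{-\min_j\theta_j}$ for every array. We also show that identifiability can fail without the assumption $C\ge\Pi$.

In Section 3 we match the lower bound for several classes of finite arrays. For almost every array with lags $0,\dots,w$, $w\ge1$, we decide whether the rate $n^{-1/2}$ is attainable.

Section 4 treats finite arrays with proportional patterns, where a second obstruction appears.

Throughout, $n$ is large, and $c,K$ are positive constants that may change between occurrences. They depend on the array and on any exponents fixed in the argument, but not on $n$, $x$ or $C$.

## 2 Masking of the innovations

To learn about the joint law of an innovation vector, we must see each of its components at some lag. An *alignment* is a choice $a=(l;k_1,\dots,k_d)$ with $\alpha_{l,k_j,j}>0$ for all $j$. For $i=(l',h)$, $l'\ge1$, $h\in\mathbb Z$, let
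$$\beta_i^a=\Big(\frac{\alpha_{l',k_j+h,j}}{\alpha_{l,k_j,j}}\Big)_{j\le d},$$
so that $\beta^a_{(l,0)}=\mathbf 1$. Define
$$\psi(\beta)=\begin{cases}\min\{1,|\beta|\},&\|\beta\|\le1,\\ |\beta|,&\|\beta\|>1,\end{cases}\qquad \kappa(a)=\sum_i\psi(\beta_i^a),\qquad \kappa=\inf_a\kappa(a).$$
Each $\kappa(a)$ is finite and at least 1. If there is no alignment, we put $\kappa=\infty$.

Let $\Delta_n(C_0,C_1)$ be the total variation distance between the laws of the sample under $C_0$ and $C_1$. We use Le Cam's two-point bound (see Tsybakov, 2009, Chapter 2):
$$C_0,C_1\in\mathcal P,\quad\Delta_n(C_0,C_1)\le\tfrac12\quad\Longrightarrow\quad R_n\ge\tfrac14\sup_u|C_0(u)-C_1(u)|.\tag{4}$$

**Lemma 2.1.** *Let $0<\delta<1$. Let $C_0,C_1$ be copulas whose measures differ by a signed measure $\nu$ that is carried by $[0,\delta]^d$ and has null $(d-1)$-dimensional margins. With $\bar C=\max\{C_0,C_1\}$,*
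$$\Delta_n(C_0,C_1)\le n\sum_{a=(l;k_1,\dots,k_d)}\delta\prod_{i\ne(l,0)}\bar C\big(\delta^{\beta_i^a}\big).\tag{5}$$

**Proof.** Enumerate the innovation vectors and change their copula from $C_0$ to $C_1$ one at a time. The resulting laws of the sample converge weakly to the law under $C_1$, because the unchanged innovations contribute to $Y_{t,j}$ a Fréchet variable whose scale tends to zero. Total variation is lower semicontinuous, so it suffices to add the distances caused by the single changes.

Consider the change at $\mathbf Z_{l,m}$, and condition on all other innovations. Let $Y'_{t,j}$ be the maximum (1) with this innovation omitted, and let $z=-1/\log\delta$. Call component $j$ *exposed* if $Y'_{m+k,j}<\alpha_{l,k,j}z$ for some $k$ with $1\le m+k\le n$.

Suppose that some $j$ is not exposed. As a function of $\exp(-1/\mathbf Z_{l,m})\in[0,\delta]^d$, the sample then does not depend on coordinate $j$. Every bounded function of the sample therefore has $\nu$-integral zero, and the conditional law does not change. If all components are exposed, the conditional law changes by at most $\delta$, since each copula gives mass at most $\delta$ to the cube.

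Exposure of all components, through lags $k_1,\dots,k_d$, requires
$$\exp(-1/\mathbf Z_{l',m-h})\le\delta^{\beta^a_{(l',h)}}\qquad\text{for all }(l',h)\ne(l,0).$$
This has probability at most the product in (5). For each alignment, at most $n$ values of $m$ are possible. $\square$

**Proposition 2.2.** *For every array, $R_n\ge cn^{-1/\kappa}$. For a finite array, also $R_n\ge cn^{-1/2}$.*

**Proof.** Let $\delta$ be small, $\epsilon=\delta/2$ and $\eta=\epsilon/(1-\epsilon)$. With $t_j=\min\{v_j/\eta,1\}$, set
$$D_0(v)=\eta\prod_jt_j+(1-\eta)\prod_j\frac{(v_j-\eta)^+}{1-\eta},\qquad D_1(v)=D_0(v)+\eta\prod_jt_j(1-t_j).$$
These are ordinal sums. The lower block is $\Pi$ for $D_0$, and the copula with density $1+\prod_j(1-2t_j)$ for $D_1$. We have
$$\Pi\le D_0\le D_1\le\eta+(1-\eta)\Pi.$$
The first inequality is Chebyshev's association inequality: $D_0$ is a mixture of two product laws whose margins are ordered in the same direction.

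Now replace Lebesgue measure on $[\epsilon,1]^d$ by a rescaled copy of $D_r$, $r=0,1$:
$$C_r(u)=\Pi(u)+(1-\epsilon)^d\{D_r(v)-\Pi(v)\},\qquad v_j=\frac{(u_j-\epsilon)^+}{1-\epsilon}.$$
Each $C_r$ is a copula with $C_r\ge\Pi$. Near $\mathbf1$ we have $C_r-\Pi=O(|\mathbf 1-u|^2)$, so $C_r$ is attracted to $\Pi$. The pair satisfies the assumptions of Lemma 2.1, and $\sup|C_1-C_0|\ge c\delta$.

Since $1-\Pi(v)\le d\{1-\Pi(u)\}/(1-\epsilon)$, we have $\bar C\le\Pi+d\delta(1-\Pi)$. For $0\le b\le1$, convexity gives $\delta(\delta^{-b}-1)\le b$. Thus $\bar C(\delta^\beta)\le\delta^{|\beta|}(1+d|\beta|)$ if $|\beta|\le1$, and $\bar C(\delta^\beta)\le(1+d)\delta$ otherwise. With $\rho=e^d\delta$, it follows that
$$\bar C(\delta^\beta)\le\rho^{\min\{1,|\beta|\}}\quad\text{for all }\beta\ge0.\tag{6}$$
Also $C_r(u)=\Pi(u)$ whenever some $u_j\le\epsilon$, so
$$\bar C(\delta^\beta)=\delta^{|\beta|}\quad\text{if }\delta^{\|\beta\|}\le\delta/2.\tag{7}$$

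Let $\kappa_0(a)=\sum_i\min\{1,|\beta_i^a|\}$, which is at most $\kappa(a)$. For each $j$, it is at least the number of coefficients of component $j$ that are $\ge\alpha_{l,k_j,j}$. Hence at most $N^d$ alignments have $\kappa_0(a)\le N$. In particular, $\kappa$ is attained when it is finite.

By (6), the term of $a$ in (5) is at most $\rho^{\kappa_0(a)}$. For $\rho\le1/e$, the alignments with $\kappa_0(a)>\kappa$ therefore contribute at most
$$\rho^\kappa\sum_ae^{\kappa-\kappa_0(a)}\le K\rho^\kappa.$$
There are finitely many other alignments, and each has finitely many vectors with $\|\beta_i^a\|>1$. For small $\delta$, (7) applies to these vectors, so the term of such an alignment is at most $\rho^{\kappa(a)}\le\rho^\kappa$.

Thus $\Delta_n\le Kn\delta^\kappa$. Take $\delta=cn^{-1/\kappa}$ and apply (4). If there is no alignment, then $\Delta_n=0$ and a fixed $\delta$ will do.

For the second bound, compare $\Pi$ with $\Pi+\lambda\prod_ju_j(1-u_j)\in\mathcal P$, where $\lambda=cn^{-1/2}$. Their $\chi^2$-divergence is at most $\lambda^2$, and the sample is a function of at most $Kn$ innovations. So $\Delta_n\le1/2$ for small $c$. $\square$

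Let $\alpha_{(1),j}\ge\alpha_{(2),j}\ge\cdots$ be the coefficients of component $j$ in decreasing order, and put
$$\kappa_*=\sum_{r\ge1}\min\Big\{1,\sum_{j=1}^d\frac{\alpha_{(r),j}}{\alpha_{(1),j}}\Big\}.$$

**Proposition 2.3.** *For every array and every $j$, $\kappa\ge\kappa_*\ge1/\theta_j$. Hence $R_n\ge cn^{-\min_j\theta_j}$.*

**Proof.** Fix an alignment. Let $I=\{i:|\beta_i^a|\ge1\}$ have $N$ elements. For each $j$, the numerators of the $\beta^a_{i,j}$ run through all coefficients of component $j$, and their denominator is at most $\alpha_{(1),j}$. Hence
$$\kappa(a)\ge N+\sum_j\sum_{i\notin I}\beta^a_{i,j}\ge N+\sum_{r>N}\sum_j\frac{\alpha_{(r),j}}{\alpha_{(1),j}}\ge\kappa_*.$$
Keeping a single $j$ in the definition of $\kappa_*$ gives $\kappa_*\ge1/\alpha_{(1),j}\ge1/\theta_j$. $\square$

So one marginal extremal index below $1/2$ rules out root-$n$ estimation. Without positive dependence, the masking can be complete.

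**Proposition 2.4.** *Let $d=2$. Take two patterns with positive coefficients at lags $0,\dots,w$, such that*
$$\min_k\alpha_{1,k,1}>\max_k\alpha_{2,k,1},\qquad\min_k\alpha_{2,k,2}>\max_k\alpha_{1,k,2}.$$
*Then two different copulas, both attracted to $\Pi$, generate processes with the same law.*

**Proof.** Let $J=[\delta/2,\delta]$ with $\delta<1/2$. From the law of $(U,1-U)$, with $U$ uniform, remove the part where $U\in J\cup(1-J)$. Spread half of the removed mass uniformly on $(1-J)^2$. Spread the other half uniformly on $J^2$ to obtain $C_0$, or on its diagonal to obtain $C_1$.

Both copulas equal $u_1+u_2-1$ near $\mathbf1$, so they are attracted to $\Pi$. Both vanish when $\min u_j\le\delta/2$ and $\max u_j\le1/2$. For any alignment in pattern $l$, the vector $\beta^a_{(3-l,0)}$ has two positive coordinates, one of which exceeds 1. For small $\delta$, every product in (5) therefore vanishes. $\square$

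## 3 The minimax rate of the M5 process

In this section the array is finite, except in the max-autoregressive example. We first estimate $V$ on bounded sets and then extend the estimate to large arguments. All estimators of $C$ are set to zero when some $u_j=0$.

For an event $A$ determined by a bounded number of consecutive observations, let $\hat P(A)$ be the relative frequency of its time shifts in the sample. The process is $w$-dependent, so
$$E\hat P(A)=P(A),\qquad\operatorname{Var}\hat P(A)\le KP(A)/n.\tag{8}$$
If $A\subseteq B$ are such events and $P(A)\ge\eta$ for a known $\eta>0$, then
$$E\left|\log\Big(1+\frac{\hat P(B\setminus A)}{\max\{\hat P(A),\eta\}}\Big)-\log\frac{P(B)}{P(A)}\right|\le\frac K{\eta^2}\sqrt{\frac{P(B\setminus A)}n}.\tag{9}$$
Indeed, $\log(1+\cdot)$ is 1-Lipschitz on $[0,\infty)$, so the error is at most
$$\eta^{-1}|\hat P(B\setminus A)-P(B\setminus A)|+\eta^{-2}P(B\setminus A)\,|\hat P(A)-P(A)|.$$

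Call the array *separated* if, for each $j$, there are an alignment $(l;k_1,\dots,k_d)$ and $h\ne0$ with the following property. The ratio $\alpha_{l,k_j+h,j}/\alpha_{l,k_j,j}$ is positive, and it differs from every ratio $\alpha_{l',k+h,j}/\alpha_{l',k,j}$ with $(l',k)\ne(l,k_j)$ and $\alpha_{l',k,j}>0$.

Almost every array with a given number of patterns and lags $0,\dots,w$, $w\ge1$, is separated. The idea of distinguishing patterns by such ratios comes from the M4 literature (Zhang and Smith, 2004, 2010).

**Proposition 3.1.** *For a finite separated array there is an estimator with*
$$E|\tilde V_0(x)-V(x)|\le Ke^{K\|x\|}n^{-1/2}.$$
*Consequently, $R_n\le Kn^{-\gamma}$ for some $\gamma>0$.*

**Proof.** Fix $x$ and $j$, and take the alignment and $h$ from the definition. Let $A(s,t)$ be the event
$$X_{k_{j'},j'}\ge\frac{x_{j'}}{\alpha_{l,k_{j'},j'}}\ \ (j'\ne j),\qquad X_{k_j,j}\ge\frac s{\alpha_{l,k_j,j}},\qquad X_{k_j+h,j}\ge\frac t{\alpha_{l,k_j+h,j}}.$$
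By (3), $F(s,t)=-\log P(A(s,t))$ is a finite sum of terms $f_{l',m}(\max\{\mu s,\mu't\})$, where
$$\mu=\frac{\alpha_{l',k_j-m,j}}{\alpha_{l,k_j,j}},\qquad\mu'=\frac{\alpha_{l',k_j+h-m,j}}{\alpha_{l,k_j+h,j}}.$$
For $(l',m)=(l,0)$ we have $\mu=\mu'=1$, and $f(r):=f_{l,0}(r)$ is $V(x)$ with $x_j$ replaced by $r$.

In every other term, $\mu\ne\mu'$ unless both vanish. Choose $q\in(0,1)$ such that $\min\{\mu,\mu'\}\le q\max\{\mu,\mu'\}$ for all these terms. On $[qr,r]^2$ each of them depends on at most one variable. Hence
$$F(qr,r)+F(r,qr)-F(r,r)-F(qr,qr)=f(r)-f(qr).$$

On the left we may replace $F(s,t)$ by $F(s,t)-F(0,0)$, and estimate this by (9). For $s,t\le r\le\|x\|$ we have $P(A(s,t))\ge e^{-K\|x\|}$, by (2) and (3). Also $P(A(0,0)\setminus A(s,t))\le Kr$, because each $X_{t,j}$ is standard exponential. So $f(r)-f(qr)$ is estimated with mean error at most $Ke^{K\|x\|}\sqrt{r/n}$.

Summing over $r=x_j,qx_j,q^2x_j,\dots$ estimates $f(x_j)-f(0)$. The series converges in $L^1$ and its errors form a geometric series. Setting the coordinates to zero one after another, and using $V(0)=0$, gives $\tilde V_0$.

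Finally, by (2),
$$\big|e^{-\max\{\tilde V_0(x),\|x\|\}}-C(e^{-x})\big|\le e^{-\|x\|}\min\{1,|\tilde V_0(x)-V(x)|\}.\tag{10}$$
For $0<\gamma\le1/2$, the right side has mean at most $e^{-\|x\|}(Ke^{K\|x\|}n^{-1/2})^{2\gamma}$. Choose $\gamma$ small. $\square$

For $w\ge1$, almost all arrays of Proposition 2.4 are separated. For them, the assumption $C\ge\Pi$ turns an unidentifiable model into one with a polynomial rate.

A single pattern needs no separation. We state this in the form required in Section 4.

**Lemma 3.2.** *Suppose that the array is finite and $\alpha_{l,k,j}=p_lb_{k,j}$, with $\sum_lp_l=1$. Then $Q(x)=\sum_lV(p_lx)$ has an estimator with*
$$E|\tilde Q(x)-Q(x)|\le K\min\big\{\|x\|,\ e^{K\|x\|}\sqrt{\|x\|/n}\big\}.$$

**Proof.** Let $B_N$ be the event that $X_{t,j}\ge x_j/\max_kb_{k,j}$ for all $j$ and $1\le t\le N$, where $N>w$. As $m$ varies in (3), the relevant lags form each proper initial or final segment of $\{0,\dots,w\}$ once, and the whole set $N-w$ times. Hence $Q(x)=\log\{P(B_{w+1})/P(B_{w+2})\}$.

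We have $P(B_{w+2})\ge e^{-K\|x\|}$ and $P(B_{w+1}\setminus B_{w+2})\le K\|x\|$. Apply (9), and truncate the estimate to $[0,|x|]$. $\square$

An alignment is a *peak* if $\alpha_{l,k_j,j}=\alpha_{(1),j}$ for all $j$. A peak is *clean* if each $\beta_i^a$ either equals $\mathbf1$ or has $\|\beta_i^a\|<1$. If the largest coefficient of each component occurs only once, and these $d$ coefficients lie in one pattern, then they form a clean peak.

**Lemma 3.3.** *Let a finite array have a clean peak $a$. Suppose that $V(x)$ has an estimator $\tilde V_0(x)$ with mean error at most $\varepsilon_n$, uniformly in $\|x\|\le1$ and $C\in\mathcal P$. Then*
$$R_n\le K\big(n^{-1/\max\{2,\kappa(a)\}}+\varepsilon_n\big).$$

**Proof.** Write $\beta_i=\beta_i^a$ and $\omega=1/\kappa(a)\le1$. Let $\pi(x)$ be the probability that $X_{k_j,j}\ge x_j/\alpha_{l,k_j,j}$ for all $j$, and let $\hat\pi(x)$ be its empirical version. By (3),
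$$W(x):=-\log\pi(x)=\sum_iV(\beta_ix)=MV(x)+\sum_{i\in I}V(\beta_ix).$$
Here $M\ge1$ counts the vectors equal to $\mathbf1$, and $I$ indexes the other nonzero vectors. Choose $q\in(0,1)$ with $\|\beta_i\|\le q$ for $i\in I$. Monotonicity and (2) give $V(\beta x)\le\psi(\beta)V(x)$, so
$$\|x\|\le V(x)\le W(x)\le\kappa(a)V(x)\le K\|x\|.\tag{11}$$

Put $\tilde W=-\log\max\{\hat\pi,1/n\}$. Define $\tilde V(x)=\tilde V_0(x)$ for $\|x\|\le1$, and otherwise
$$\tilde V(x)=\frac1M\Big(\tilde W(x)-\sum_{i\in I}\tilde V(\beta_ix)\Big).$$
Our estimator is
$$\tilde C(e^{-x})=\min\{e^{-\tilde V(x)},\hat\pi(x)^\omega\}.$$
By (11), the true value is $C(e^{-x})=\min\{e^{-V(x)},\pi(x)^\omega\}$.

If $n\pi(x)\le1$, Jensen's inequality bounds the mean error by $E\hat\pi^\omega+\pi^\omega\le2n^{-\omega}$.

Suppose now that $n\pi(x)>1$. Write $[\xi]=E\min\{1,|\xi|\}$, which is subadditive. Since $\min\{1,|\log r|\}\le2|r-1|$, (8) gives
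$$[\tilde W(x')-W(x')]\le Kn^{-1/2}e^{W(x')/2}\qquad\text{for all }x'\le x.$$
The recursion defining $\tilde V(x)$ is a tree with bounded branching and depth at most $1+K\log(1+\|x\|)$. It therefore has at most $K(1+W(x))^K$ nodes. The error $\tilde V-V$ is a linear combination, with coefficients in $[-1,1]$, of errors of $\tilde W$ at internal nodes and errors of $\tilde V_0$ at leaves.

By (11), a node $x'$ at depth $r$ satisfies $W(x')\le\min\{1,Kq^r\}W(x)$. So all but a bounded number of nodes have $W(x')\le W(x)/2$. Omitting the argument $x$, we obtain
$$\begin{aligned}[\tilde V-V]&\le Kn^{-1/2}\{e^{W/2}+(1+W)^Ke^{W/4}\}+K(1+W)^K\varepsilon_n\\&\le K(n\pi)^{-1/2}+K(1+W)^K\varepsilon_n.\end{aligned}\tag{12}$$

Replacing $\hat\pi^\omega$ by $\pi^\omega$ in $\tilde C$ changes it by at most $\pi^\omega|\hat\pi/\pi-1|$. The result and the true value are both at most $\pi^\omega$, and their logarithms differ by at most $|\tilde V-V|$. Therefore
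$$E|\tilde C-C|\le\pi^\omega\big(E|\hat\pi/\pi-1|+[\tilde V-V]\big)\le K\pi^{\omega-1/2}n^{-1/2}+K\varepsilon_n,$$
because $e^{-\omega W}(1+W)^K$ is bounded. For $1/n\le\pi\le1$, the first term is at most $Kn^{-\min\{1/2,\omega\}}$. $\square$

**Proposition 3.4.** *Suppose that the array is finite, has one pattern or is separated, and has a clean peak $a$. Then $R_n\le Kn^{-1/\max\{2,\kappa(a)\}}$. If $\kappa(a)=\kappa$, then*
$$R_n\asymp n^{-1/\max\{2,\kappa\}}.$$
*The equality $\kappa(a)=\kappa$ holds in each of the following cases.*

*(a) The vectors $\beta_i^a$ are totally ordered componentwise. Then $\kappa=\kappa_*$.*

*(b) $\sum_j\alpha_{(2),j}/\alpha_{(1),j}\le1$. Then $\kappa=1+\sum_j(1/\alpha_{(1),j}-1)$.*

*(c) There is one pattern and $w=1$.*

**Proof.** Proposition 3.1, or Lemma 3.2 for one pattern, gives $\varepsilon_n=Kn^{-1/2}$. The rates then follow from Lemma 3.3 and Proposition 2.2.

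In cases (a) and (b), the definitions give $\kappa(a)=\kappa_*$, with the stated value in (b). Proposition 2.3 then gives $\kappa=\kappa(a)$.

In case (c), if one component has two equal coefficients, cleanness forces this for all components, and (a) applies. Otherwise, let $J_0$ and $J_1$ be the sets of components with their peak at lag 0 and lag 1. Let $s_r=\sum_{j\in J_r}\alpha_{(2),j}/\alpha_{(1),j}$. Then
$$\kappa(a)=1+\min\{1,s_0\}+\min\{1,s_1\}.$$
Any other alignment $a'$ changes the lag of a nonempty set of components. If this set meets both $J_0$ and $J_1$, two vectors have a coordinate above 1, so $\kappa(a')>3$. If it lies in $J_1$, the vector with $h=1$ has a coordinate above 1 and retains the coordinates from $J_0$. Then $\kappa(a')>2+s_0\ge\kappa(a)$. The remaining case is symmetric. $\square$

**Proposition 3.5.** *Suppose that the array is finite and has one pattern or is separated. Suppose also that the largest coefficient of each component occurs only once. Then $R_n=O(n^{-1/2})$ if and only if $\kappa\le2$.*

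*If some component has at least three positive coefficients, this holds if and only if the $d$ largest coefficients $\alpha_{(1),j}$ lie in one pattern and*
$$\sum_{j=1}^d\Big(\frac1{\alpha_{(1),j}}-1\Big)\le1.$$

**Proof.** Necessity of $\kappa\le2$ follows from Proposition 2.2. An alignment that is not a peak has, besides $\mathbf1$, a vector with a coordinate above 1, so its $\kappa(a)$ exceeds 2. Hence $\kappa\le2$ means that the peak exists and has $\kappa(a)\le2$. Proposition 3.4 then applies.

Under the additional assumption, $\sum_{i\ne(l,0)}\min\{1,|\beta_i^a|\}$ has at least two positive terms. It is therefore at most 1 exactly when $\sum_{i\ne(l,0)}|\beta_i^a|\le1$, which is the displayed condition. $\square$

For one pattern, $\alpha_{(1),j}=\theta_j$. The last criterion then involves only the extremal indices: $\sum_j(1/\theta_j-1)\le1$.

For one pattern with $m\ge2$ equal coefficients at the same lags in every component, $\kappa=m$ and $R_n\asymp n^{-1/m}=n^{-\theta_j}$. So the bound of Proposition 2.3 is attained.

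For the bivariate first-order model used by Bücher and Segers (2014), take the signatures $(0.6,0.4)$ and $(0.4,0.6)$. Then $\kappa=7/3$ and $R_n\asymp n^{-3/7}$. Reversing the second signature preserves both marginal extremal indices, but gives $R_n\asymp n^{-1/2}$.

The argument also covers the max-autoregressive process of Ferreira and Ferreira (2013) with Fréchet innovations. Here $\alpha_{1,k,j}=(1-\phi_j)\phi_j^k$ for $k\ge0$, with $0<\phi_j<1$, and
$$\kappa=\kappa_*=\sum_{k\ge0}\min\Big\{1,\sum_j\phi_j^k\Big\}.$$
Their stationarity relation reads $V(x)=W(x)-W(\phi x)$, and (11) still holds. By (3), the event defining $\pi(x)$ and its shift by $h\ge1$ have covariance $\pi(x)^2(e^{W(\phi^hx)}-1)$.

Each covariance is at most $\pi$. Beyond a bounded number of lags, it is at most $K\|\phi\|^h\pi^2We^{W/2}\le K\|\phi\|^h\pi$. So (8) holds for these events, and $\tilde V(x)=\tilde W(x)-\tilde W(\phi x)$ satisfies (12) with $\varepsilon_n=0$. Hence $R_n\le Kn^{-1/\max\{2,\kappa\}}$, which is the exact order when $\kappa\ge2$. Root-$n$ estimation is possible if and only if $\sum_j\phi_j/(1-\phi_j)\le1$.

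We close the section with two remarks on the formulation.

First, all our lower bounds also hold for the loss $E\sup_u|\tilde C-C|$. For finite arrays, so do the upper bounds with $n$ replaced by $n/\log n$. To see this, split the sample into $\lceil K\log n\rceil$ independent blocks, and take the median of their estimates at each point of a grid of mesh $1/n$. Markov's and Hoeffding's inequalities control all grid points at once, and copulas are Lipschitz.

Second, for one pattern with positive coefficients at known lags $0,\dots,w$, the coefficients need not be known. Normalise $(Y_{t,j},\dots,Y_{t+w,j})$ to have sum 1. Its law has a single atom, at the signature: a ratio involving two different innovations has a continuous law, and only $Z_{1,t,j}$ can attain all $w+1$ maxima. A repeated value among independent windows thus reveals the signature, with probability $1-O(e^{-cn})$.

## 4 The M5 process with proportional patterns

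We now consider finite arrays of the form
$$\alpha_{l,k,j}=p_lb_{k,j},\qquad p_1,\dots,p_L>0,\qquad\sum_lp_l=1.\tag{13}$$
With a single lag, the observations are independent and their copula is $\prod_lC(u^{p_l})$, a product of the type studied by Liebscher (2008). Put
$$\zeta(s)=\sum_{l=1}^Lp_l^s,\qquad\sigma=\sup\{\operatorname{Re}s:\zeta(s)=0\},$$
with $\sigma=-\infty$ if there is no zero.

Jacobsen *et al.* (2009, Theorem 2.1) showed that zeros of such transforms allow an oscillating perturbation of a power law to cancel under a filter. We use their perturbation, cut off at a level that depends on $n$.

**Proposition 4.1.** *Let a finite array satisfy (13), and let $\zeta(s)=0$ with $r=\operatorname{Re}s>0$. Then $R_n\ge cn^{r-1}$ if $r\le1$, and $R_n\ge c(\log n)^{1-r}$ if $r>1$.*

**Proof.** Let $g:(0,\infty)\to[0,1]$ be measurable, and $G(y)=\int_0^yg$. Following the shock construction of Marshall and Olkin (1967), take independent Poisson processes on $(0,\infty)$: a common one with intensity $g$, and $d$ individual ones with intensity $1-g$. Let $E_j$ be the first point of the common process or of the $j$th individual one.

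Each $E_j$ is standard exponential, and $Z_j=1/E_j$ defines a copula $C_g$ with
$$V_g(x)=G(\|x\|)+\sum_j\{x_j-G(x_j)\}\le|x|.$$
If $g(0+)=1/2$, then $nV_g(x/n)\to(\|x\|+|x|)/2$, so $C_g\in\mathcal P$. Since $V_g(\mathbf1)=d-(d-1)G(1)$, the copulas $C_g$ and $C_{1/2}$ differ at $e^{-\mathbf1}$ by at least $c|G(1)-1/2|$.

The sample is a function of $n+w$ independent vectors $\bar{\mathbf E}_m=\min_l\mathbf E_{l,m}/p_l$. By superposition, each arises from the same construction with $g$ replaced by
$$\bar g(y)=\sum_lp_l\,g(p_ly).$$
Put $\chi=s/|s|$, and note that $\sum_lp_l(p_ly)^{s-1}=y^{s-1}\zeta(s)=0$.

For $r\le1$, take $\epsilon=c/n$ and
$$g(y)=\tfrac12+\tfrac12\epsilon^{1-r}\operatorname{Re}(\chi y^{s-1})\,1_{\{y\ge\epsilon\}}.$$
Then $\bar g=1/2$ beyond $\epsilon/\min_lp_l$. Couple the Poisson processes for $\bar g$ and for $1/2$ to agree beyond this level. The probability of any earlier point, over all $n+w$ times, is at most $Kn\epsilon\le1/2$ for small $c$. Moreover,
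$$G(1)-\tfrac12=\frac{\epsilon^{1-r}(1-\operatorname{Re}\epsilon^s)}{2|s|}\ge c\,n^{r-1}.$$

For $r>1$, take $T=2\log n$ and
$$g(y)=\tfrac12+\tfrac12T^{1-r}\operatorname{Re}(\chi y^{s-1})\,1_{\{y\le T\}}.$$
Now $\bar g=1/2$ on $(0,T]$, and we couple the processes to agree there. The samples coincide unless some $\bar E_{m,j}$ exceeds $T$, which has probability at most $d(n+w)e^{-T}\to0$. Here $G(1)-1/2=T^{1-r}/(2|s|)$.

In both cases (4) completes the proof. $\square$

These copulas all have the same attractor, and they are compared at one fixed point. This obstruction therefore remains when the attractor is known and only $C(e^{-\mathbf1})$ is wanted.

**Proposition 4.2.** *Let a finite array satisfy (13).*

*(a) If it has a clean peak $a$ with $\kappa(a)=\kappa$, then*
$$R_n=n^{-\gamma+o(1)},\qquad\gamma=\min\Big\{\frac12,\ \frac1\kappa,\ (1-\sigma)^+\Big\}.$$
*If moreover $\sigma<1/2$, then $R_n\asymp n^{-\gamma}$.*

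*(b) Suppose that $\sigma>1$ and that $\zeta$ has no zero in some strip $|\operatorname{Re}s-1|<\eta$. Let $\sigma_+$ be the infimum of those real parts of zeros that exceed 1. Then*
$$R_n=(\log n)^{1-\sigma_++o(1)}.$$

**Proof.** The lower bounds follow from Propositions 2.2 and 4.1. For the upper bounds we invert the relation $Q(x)=\sum_lV(p_lx)$.

Let $\Sigma$ be an open vertical strip or half-plane that contains the line $\operatorname{Re}s=1$ and no zero of $\zeta$. Then $|\zeta|$ is bounded away from zero on each closed substrip of finite width. Otherwise, along a subsequence, vertical translates of $\zeta$ would converge locally uniformly to a function $\sum_l\chi_lp_l^s$ with a zero in $\Sigma$. Here $|\chi_l|=1$, and equal $p_l$ have equal $\chi_l$, so this function is not identically zero. That contradicts Hurwitz's theorem.

We use Wiener's lemma in the form of Cameron (1937) and Pitt (1938): if $f(t)=\sum_Na_Ne^{\mathrm i\tau_Nt}$, with real $\tau_N$, $\sum_N|a_N|<\infty$ and $\inf_t|f(t)|>0$, then $1/f$ is a series of the same kind. On each vertical line in $\Sigma$ it gives
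$$\frac1{\zeta(s)}=\sum_{\lambda>0}\xi(\lambda)\lambda^s,\qquad\sum_\lambda|\xi(\lambda)|\lambda^{\operatorname{Re}s}<\infty.$$
The coefficient $\xi(\lambda)$ is the mean value of $\lambda^{-s}/\zeta(s)$ along the line. By Cauchy's theorem it does not depend on the line.

Multiplying by $\zeta$ and comparing coefficients gives $\sum_l\xi(\lambda/p_l)=1_{\{\lambda=1\}}$. Hence
$$V(x)=\sum_\lambda\xi(\lambda)Q(\lambda x),$$
where (2) ensures absolute convergence. Define $\tilde V_0(x)=\sum_\lambda\xi(\lambda)\tilde Q(\lambda x)$, with $\tilde Q$ from Lemma 3.2.

(a) If $\sigma\ge1$, the bound $R_n\le1$ suffices. Otherwise take $\Sigma=\{\operatorname{Re}s>\sigma\}$. For all large $r$, the mean value formula gives $|\xi(\lambda)|\le K(\lambda\max_lp_l)^{-r}$, with $K$ independent of $r$. So $\xi(\lambda)=0$ for $\lambda>1/\max_lp_l$.

Let $r\in[1/2,1]$ with $r>\sigma$. For $\|x\|\le1$, Lemma 3.2 yields
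$$E|\tilde V_0(x)-V(x)|\le K\sum_\lambda|\xi(\lambda)|\min\{\lambda,\sqrt{\lambda/n}\}\le Kn^{r-1}\sum_\lambda|\xi(\lambda)|\lambda^r.$$
Apply Lemma 3.3 and let $r$ decrease to $\max\{1/2,\sigma\}$. If $\sigma<1/2$, take $r=1/2$.

(b) Take $\Sigma=\{1-\eta<\operatorname{Re}s<\sigma_+\}$. Choose $r_1,r_2$ with $\max\{1/2,1-\eta\}<r_1<1<r_2<\sigma_+$, and write $y=\|x\|$.

For $y\le c\log n$, with $c$ small, the error bound of Lemma 3.2 is at most
$$K\min\{y,\ y^{1/2}n^{-1/4}\}\le Ky^{r_1}n^{(r_1-1)/2}.$$
For larger $y$, it is at most $Ky\le Ky^{r_2}(\log n)^{1-r_2}$. In both ranges it is at most $K(\log n)^{1-r_2}(y^{r_1}+y^{r_2})$. Summing over $\lambda$,
$$E|\tilde V_0(x)-V(x)|\le K(\log n)^{1-r_2}(1+\|x\|)^{r_2}.$$
By (10), $R_n\le K(\log n)^{1-r_2}$. Let $r_2$ increase to $\sigma_+$. $\square$

Part (a) applies whenever $b_{k,j}$ does not depend on $j$. In that case every $\beta^a_i$ at a peak with $k_1=\dots=k_d$ is a multiple of $\mathbf1$, so the peak is clean and $\kappa(a)=\kappa_*=\kappa$.

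For instance, take $d=2$, a single lag, and $(p_1,p_2,p_3)=(b,1,1)/(b+2)$ with $b\ge1$. Then $\kappa=1+2\min\{1,2/b\}$. For $b>1$, the zeros solve $b^s=-2$, so all have real part $\sigma=\log2/\log b$. For $2<b\le4$ one checks that $1-\sigma\le1/\kappa$. We obtain the following rates.

| $b$ | $R_n$ |
|---|---|
| $b>4$ | $\asymp n^{-1/2}$ |
| $2<b\le4$ | $n^{\sigma-1+o(1)}$ |
| $b=2$ | bounded away from zero |
| $1<b<2$ | $(\log n)^{1-\sigma+o(1)}$ |
| $b=1$ | $\asymp n^{-1/3}$ |

All these processes are independent in time, and for a given $C$ they have the same limiting extreme value distribution.

We have not determined the exponent for every array. For a finite separated array in which $\kappa$ is not attained at a clean peak, Propositions 2.2 and 3.1 show that the rate is polynomial, but our bounds need not match. Closing this gap and treating several patterns with unknown coefficients remain open.
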